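\documentclass[reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\Cc}{\mathrm{C}^\infty_{\mathrm c}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\core}{\mathsf{C}}
\newcommand{\good}{\mathsf{G}}
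\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Idd}{\mathrm{I}_d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cp}{C_{\mathrm P}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Sharp bounds in the number of vector fields for\\
piecewise linear Markov process Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the piecewise linear samplers in the framework of Andrieu, Durmus,
N\"usken and Roussel, where the gradient of a potential $U$ on $\R^d$ is split
into $K$ vector fields that each reflect the velocity. We take Gaussian
velocities, canonical rates and a constant refreshment rate $\lambda$. Assume a
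Poincar\'e inequality, a lower Hessian bound,
$\Delta U\le O(d^{1+\varpi})+|\nabla U|^2/2$, and fields of size
$O(1+|\nabla U|)$. We improve the known bound $\lambda+K^2d^{1+\varpi}/\lambda$
on the inverse $\rmL^2$ convergence rate to
$\lambda+Kd^{(1+\varpi)/2}+d^{1+\varpi}/\lambda$. Gaussian examples show that
this order is optimal for $K\ge2$ and $\lambda\ge\rme^{-\sqrt d}$.
We then find the best rate available for each target with a Poincar\'e
inequality and a bounded Hessian. If $K\le d$ and the squared Jacobians of the
fields have total mean $O(d)$, it is of order $\sqrt{K/d}$, provided that
$\lambda\ge1$ or the fields are gradients. If only the size of the $K\ge2$
fields is restricted, it is of order $\min(1,K/\sqrt d)$. With neither
restriction, two gradient fields give a dimension-free rate. Our upper bounds
on the rate hold whatever prefactor is allowed in the decay estimate.
\end{abstract}

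\section{Introduction}

Let $\pi$ be a probability measure on $\R^d$ with density proportional to
$\rme^{-U}$. Piecewise deterministic Monte Carlo methods sample from $\pi$ by
attaching a velocity $v$ to the position $x$. We take the velocity law $\nu$ to
be standard Gaussian and set $\mu=\pi\otimes\nu$. A \emph{decomposition} is a
family of $\mathrm C^1$ vector fields $F_1,\dots,F_K$, some possibly zero, such
that $\sum_kF_k=\nabla U$. Together with a refreshment rate $\lambda>0$, it
defines a Markov process which preserves $\mu$ and has generator
\begin{equation}\label{eq:gen}
\cL f=v\cdot\nabla_xf+\sum_{k=1}^K(v\cdot F_k)_+(\cB_k-\Id)f
+\lambda(\Pi_v-\Id)f .
\end{equation}
Here $\Pi_v$ integrates out the velocity, and
$\cB_kf(x,v)=f(x,v-2(v\cdot n_k)n_k)$ with $n_k=F_k/|F_k|$, or $n_k=0$ where
$F_k=0$. The standard examples are the following.
\begin{itemize}
\item $K=1$ gives the Bouncy Particle Sampler (BPS) \cite{PdW,BVD}.
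\item $K=d$ and $F_k=\partial_kU\,\be_k$ give the Zig-Zag process \cite{BFR},
here with Gaussian velocities.
\item $F_k=\nabla U_k$ with $U=\sum_kU_k$ gives a factorized, or local, BPS
\cite{MKK,BVD}.
\end{itemize}
Let $(P_t)_{t\ge0}$ be the semigroup. We define the \emph{rate} $\alpha$ as the
supremum of all $s\ge0$ for which there is $A<\infty$ such that
\begin{equation}\label{eq:decay}
\|P_tf\|\le A\,\rme^{-st}\|f\|\qquad\text{for all $t\ge0$ and all
$f\in\rmL^2(\mu)$ of mean zero.}
\end{equation}

Andrieu, Durmus, N\"usken and Roussel \cite{ADNR} bounded $\alpha$ for a class
of processes that contains \eqref{eq:gen}. In our setting their Corollary~2
reads
\begin{equation}\label{eq:adnr}
\alpha^{-1}=O\big(\lambda+K^2d^{1+\varpi}/\lambda\big),
\end{equation}
where $\varpi\ge0$ describes the size of $\Delta U$. Two special cases suggest
that much better bounds might hold in general. For BPS, Lu and Wang \cite{LW}
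removed $\varpi$. For Zig-Zag, where \eqref{eq:adnr} is particularly weak, the
rate is dimension-free as soon as the Hessian is bounded \cite{ADNR,LW}.

This paper answers two questions raised by these facts. The first is how far
\eqref{eq:adnr} can be improved for general decompositions. The second is how
many fields are needed to obtain a given rate, when the decomposition can be
chosen.

\subsection*{Notation and conventions}

We write $\ps{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of
$\rmL^2(\mu)$, also for tensor-valued functions. Unless stated otherwise, $\E$
and $\Var$ refer to $\mu$. The Euclidean norm of a vector, matrix or tensor is
$|\cdot|$, the operator norm of a matrix is $|\cdot|_\op$, and $(\be_i)$ is the
canonical basis. For functions of $x$ we set
$\|\varphi\|_1^2=\|\varphi\|^2+\|\nabla\varphi\|^2$, the squared norm of
$\rmH^1(\pi)$. For a vector field $\xi$ we set
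$\nabla^\star\xi=-\operatorname{div}\xi+\nabla U\cdot\xi$. We abbreviate
$z_k=v\cdot n_k$. For a matrix $M$ and a $3$-tensor $\Theta$, let
\[
q_2(M)=v^\top Mv-\Tr M,\qquad
q_3(\Theta)=\sum_{i,j,l}\Theta_{ijl}
(v_iv_jv_l-\delta_{ij}v_l-\delta_{il}v_j-\delta_{jl}v_i).
\]
Under $\nu$ these are centred, with variances at most $2|M|^2$ and
$6|\Theta|^2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend
only on the numbers $\Cp$ and $L$ below, unless stated otherwise.

\section{Main results and organization of the paper}

The first assumption collects the three properties of the potential through
which the bound \eqref{eq:adnr} is expressed in \cite{ADNR}.

\begin{assumption}\label{as:U}
$U$ is smooth, and there are $\Cp,L>0$ and $\varpi\ge0$ such that
$\Cp\Var(\varphi)\le\|\nabla\varphi\|^2$ for all $\varphi\in\rmH^1(\pi)$, and
\[
\nabla^2U\succeq-L\,\Idd,\qquad \Delta U\le Ld^{1+\varpi}+|\nabla U|^2/2 .
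\]
\end{assumption}

\begin{assumption}\label{as:size}
$|F_k|\le a(1+|\nabla U|)$ for all $k$.
\end{assumption}

Every lower bound on $\alpha$ in this paper is proved with $A=\sqrt3$ in
\eqref{eq:decay}. By the definition of $\alpha$, the upper bounds allow any
$A$, even one depending on $d$.

\begin{theorem}\label{thm:worst}
Set $D=d^{(1+\varpi)/2}$.
\begin{enumerate}
\item Under \Hyp{as:U} and \Hyp{as:size}, for all $K\ge1$ and $\lambda>0$,
\[
\alpha^{-1}\lesssim\lambda+aKD+D^2/\lambda .
\]
\item Let $\varpi\ge0$, $d\ge2$, $K\ge2$ and $\lambda\ge\rme^{-\sqrt d}$. The
potential $U(x)=\frac12x_1^2+\frac12d^\varpi\sum_{i\ge2}x_i^2$ satisfies
\Hyp{as:U} with $\Cp=L=1$. It has a decomposition into $K$ smooth fields
satisfying \Hyp{as:size} with $a=1$, for which
\[
\alpha^{-1}\ge c\,(\lambda+KD+D^2/\lambda),
\]
where $c>0$ depends only on $\varpi$.
\end{enumerate}
\end{theorem}

At fixed $\lambda$, the order $K^2d^{1+\varpi}$ in \eqref{eq:adnr} therefore
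improves to $d^{1+\varpi}+Kd^{(1+\varpi)/2}$ and no further. The exponent
$\varpi$, which can be removed for one field, cannot be removed for two. The
order $KD$ obtained by optimizing \eqref{eq:adnr} in $\lambda$ is sharp.
However, it holds throughout the range $D/K\le\lambda\le KD$, so the
refreshment rate need not grow with $K$.

The remaining results apply to every target in the following class. Convexity
is not required.

\begin{assumption}\label{as:well}
\Hyp{as:U} holds with $\varpi=0$, and $\nabla^2U\preceq L\,\Idd$.
\end{assumption}

We first replace the condition on the size of the fields by one on their
derivatives.

\begin{assumption}\label{as:smooth}
$\sum_k\|\nabla F_k\|^2\le\beta d$, where $\beta\ge1$.
\end{assumption}

Under \Hyp{as:well}, this holds with $\beta=\max(1,L^2)$ for BPS and for
Zig-Zag. The same is true for every factorization into convex potentials,
since then $0\preceq\nabla^2U_k\preceq L\,\Idd$ and
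$\sum_k|\nabla^2U_k|^2\le L\Delta U\le L^2d$. Note that \Hyp{as:smooth} puts no
limit on the bounce rates.

\begin{theorem}\label{thm:smooth}
Assume \Hyp{as:well} and $1\le K\le d$.
\begin{enumerate}
\item Under \Hyp{as:smooth}, for all $\lambda>0$,
\[
\alpha\lesssim\min\Big\{\lambda,\ \frac1\lambda,\
\frac{K\lambda}{d}+\frac1\lambda\sqrt{\frac{\beta K}{d}}\Big\}.
\]
In particular $\alpha\lesssim(\beta K/d)^{1/2}$ if $\lambda\ge1$, and
$\alpha\lesssim(\beta K/d)^{1/4}$ for every $\lambda>0$.
\item If \Hyp{as:smooth} holds and every $F_k$ is a gradient, then
$\alpha\lesssim\beta^{1/4}(K/d)^{1/2}$ for every $\lambda>0$.
\item There is a decomposition satisfying \Hyp{as:smooth} with
$\beta=\max(1,L^2)$ for which $\alpha^{-1}\lesssim\lambda+d/(K\lambda)$ for all
$\lambda>0$. It can be chosen either to satisfy \Hyp{as:size} with $a=1$, or to
consist of gradients of potentials that are convex whenever $U$ is.
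\end{enumerate}
\end{theorem}

Thus, for bounded $\beta$, a dimension-free rate requires a number of fields
proportional to $d$, as in Zig-Zag, however often the process bounces. The
proof also shows that for $\lambda\ge1$ the bound of
Theorem~\ref{thm:worst}(a) is attained on each target of this class.

\begin{corollary}\label{cor:each}
Assume \Hyp{as:well} and $\lambda\ge1$. Then BPS satisfies
$\alpha^{-1}\asymp\lambda+d/\lambda$. For every $K\ge1$, the supremum of
$\alpha^{-1}$ over the decompositions satisfying \Hyp{as:size} with $a=1$ is
$\asymp\lambda+K\sqrt d+d/\lambda$.
\end{corollary}

Without \Hyp{as:smooth} the best rate is different.

\begin{theorem}\label{thm:best}
Assume \Hyp{as:well}.
\begin{enumerate}
\item Let $N\in[1,\sqrt d]$ be an integer and let $\lambda,\delta>0$. There is
a smooth function $W$ with $|W|\le\delta$ and
$|\nabla W|\le N(1+|\nabla U|)+\delta$ such that the two fields
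$\nabla(U/2+W)$ and $\nabla(U/2-W)$ give
\[
\alpha^{-1}\lesssim\lambda+d/(N^2\lambda).
\]
In particular, two gradient fields and $\lambda=1$ can give $\alpha\gtrsim1$.
\item For $K\ge2$, the supremum of $\alpha$ over $\lambda>0$ and over the
decompositions satisfying \Hyp{as:size} with $a=2$ is
$\asymp\min(1,K/\sqrt d)$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Decomposition & Order of $\alpha^{-1}$ & An optimal order of $\lambda$\\
\hline
Worst under \Hyp{as:size} & $K\sqrt d$ & $\sqrt d$\\
Best under \Hyp{as:smooth} (gradients, or $\lambda\ge1$)
 & $\sqrt{d/K}$ & $\sqrt{d/K}$\\
Best under \Hyp{as:size} & $1+\sqrt d/K$ & $1+\sqrt d/K$
\end{tabular}
\caption{Sharp orders after tuning $\lambda$, for any target satisfying
\Hyp{as:well}, with $2\le K\le d$, $a=2$ and $\beta=\max(1,L^2)$.}
\end{table}

Section~\ref{sec:tools} gives one criterion for bounding $\alpha$ from above
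and one for bounding it from below. The results above are proved in
Section~\ref{sec:proofs}. Section~\ref{sec:discussion} compares them with
earlier work and lists what remains open. Standard facts about the semigroup
and the target are proved in the appendices.

\section{A framework for two-sided bounds}\label{sec:tools}

\subsection{Symmetric and anti-symmetric parts}

The space $\core$ of compactly supported Lipschitz functions on $\R^{2d}$ is a
core for $\cL$ in $\rmL^2(\mu)$, by Lemma~\ref{lem:core}. As in \cite{ADNR}, we
split $\cL$ into an anti-symmetric part and a symmetric form,
\begin{align*}
\cT f&=v\cdot\nabla_xf+\frac12\sum_k(v\cdot F_k)(\cB_k-\Id)f,\\
\cE(f)&=\frac14\sum_k\E\big[|v\cdot F_k|(\cB_kf-f)^2\big]
+\lambda\|f-\Pi_vf\|^2 .
\end{align*}
Call $h\in\rmL^2(\mu)$ \emph{admissible} if the distribution $v\cdot\nabla_xh$
is locally integrable. Each $\cB_k$ preserves $\mu$ and changes the sign of
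$v\cdot F_k$. Integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\ps{\cL f}{h}=-\cE(f,h)-\ps{f}{\cT h}
\qquad\text{for $f\in\core$ and admissible $h$.}
\end{equation}
On the domain $\mathrm D(\cL)$ we put $\cE(f)=-\ps{\cL f}{f}$. This is
continuous for the graph norm, so $\cE(f)\ge\lambda\|f-\Pi_vf\|^2$ still holds.
Let $\|g\|_{-1}$ be the smallest constant such that
$|\ps gf|\le\|g\|_{-1}\cE(f)^{1/2}$ for all $f\in\core$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item If $\Pi_vg=0$, then $\|g\|_{-1}^2\le\|g\|^2/\lambda$.
\item If $\cB_kc_k=c_k$ for all $k$, then
$\|\sum_k(v\cdot F_k)c_k\|_{-1}^2\le\sum_k\E[|v\cdot F_k|c_k^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to $\ps gf=\ps g{f-\Pi_vf}$ and to
$\sum_k\ps{(v\cdot F_k)c_k}{f}=\frac12\sum_k\ps{(v\cdot F_k)c_k}{f-\cB_kf}$.
\end{proof}

\subsection{Upper bounds on the rate}

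For a non-reversible process, a slowly varying observable does not in general
bound the asymptotic rate. Here it does, because $\cL$ is self-adjoint up to
the reversal of velocities.

\begin{proposition}\label{prop:upper}
We have $\alpha\le\lambda$. For every admissible $h$ that is even in $v$,
\[
\alpha\Var(h)\le8\big(\cE(h)+\|\cT h\|_{-1}^2\big).
\]
\end{proposition}

\begin{proof}
Bounces preserve the speed. Hence $P_tf=\rme^{-\lambda t}f$ for any bounded
centred function $f$ of $|v|$, and $\alpha\le\lambda$.

Assume that $\alpha>0$ and $\E h=0$, and put $s=\alpha/2\le\lambda/2$. For
$\sigma\in[0,s]$, the resolvent $(-\cL-\sigma)^{-1}$ exists on centred
functions and is norm continuous in $\sigma$. Write $f^{\rm e}$ and $f^{\rm o}$
for the even and odd parts of $f$ in $v$. For $g$ even and centred, let
$f=(-\cL-\sigma)^{-1}g$ and define $\cK_\sigma g=f^{\rm e}$.

The reversal $\mathcal Jf(x,v)=f(x,-v)$ preserves $\cE$ and anti-commutes with
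$\cT$. So $\mathcal J\cL$ is symmetric on $\core$, hence on $\mathrm D(\cL)$,
and $\cK_\sigma$ is self-adjoint. Since $\cE(f)\ge\lambda\|f^{\rm o}\|^2$,
\[
\ps{g}{\cK_\sigma g}=\cE(f)-\sigma\|f\|^2\ge-\sigma\|\cK_\sigma g\|^2 .
\]
Thus $\cK_0\succeq0$, and no $\cK_\sigma$ has spectrum in $(-1/s,0)$. The
bottom of the spectrum is continuous in $\sigma$, so $\cK_s\succeq0$.

Now take $g=s(\Id+s\cK_s)^{-1}h$ and $f=(-\cL-s)^{-1}g$. Then
$-\cL f=sh+sf^{\rm o}$, and $\ps{h}{f^{\rm e}}\le\|h\|^2$ because
$\cK_s\succeq0$. Pairing the equation with $f$ gives
\[
\cE(f)\le s\|h\|^2+s\|f^{\rm o}\|^2\le s\|h\|^2+\cE(f)/2 ,
\]
so $\cE(f)\le2s\|h\|^2$. By \eqref{eq:ibp}, the inequality
$|\ps{\cL f}{h}|\le\cE(f)^{1/2}(\cE(h)^{1/2}+\|\cT h\|_{-1})$ holds on $\core$,
and hence on $\mathrm D(\cL)$. Pairing the equation with $h$ now yields
\[
s\|h\|^2\le(2s)^{1/2}\|h\|\big(\cE(h)^{1/2}+\|\cT h\|_{-1}\big),
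\]
which implies the claim.
\end{proof}

If $h$ depends only on $x$, then $\cE(h)=0$ and $\cT h=v\cdot\nabla h$. Under
\Hyp{as:U}, the choices $h=x_1$ and $h=U$ and Lemma~\ref{lem:dual} give
\begin{equation}\label{eq:basic}
\alpha\Var(x_1)\le8/\lambda,\qquad\qquad
\alpha\Var(U)\le8\sum_k\E|F_k| .
\end{equation}

\subsection{Lower bounds on the rate}

We use the modified norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}, as in
\cite{ADNR}, with two changes. Error terms are measured in $\|\cdot\|_{-1}$, so
that the dissipation due to bounces is kept. The velocity in the auxiliary
functional is also allowed to carry a correction.

\begin{proposition}\label{prop:lower}
Assume \Hyp{as:U}. There is $\delta_0>0$, depending only on $\Cp$ and $L$, with
the following property. Let $R\ge\lambda$, and let $V\colon\R^{2d}\to\R^d$ be
$\mathrm C^1$, with $\Pi_vV=0$ and $\Pi_v(VV^\top)\preceq4\,\Idd$. Suppose that
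for every $\xi\in\Cc(\R^d,\R^d)$ one can write
$\cT(\xi\cdot V)=-\nabla^\star\xi+g_1+g_2$ with
\[
\cE(\xi\cdot V)+\|g_1\|_{-1}^2\le R\|\xi\|_1^2,\qquad
\|g_2\|\le\delta_0\|\xi\|_1 .
\]
Then \eqref{eq:decay} holds with $A=\sqrt3$ and $s^{-1}\lesssim R+1/\lambda$.
\end{proposition}

\begin{proof}
By \eqref{eq:ibp}, for $f\in\core$,
\begin{equation}\label{eq:cross}
|\ps{\cL f}{\xi\cdot V}-\ps{\Pi_vf}{\nabla^\star\xi}|
\le\big(2\sqrt{R\,\cE(f)}+\delta_0\|f\|\big)\|\xi\|_1 .
\end{equation}
By density and Lemma~\ref{lem:H1}(a), this extends to $f\in\mathrm D(\cL)$ and
$\xi\in\rmH^1(\pi)$.

Let $u_f=(\Id+\nabla^\star\nabla)^{-1}\Pi_vf$ and $\xi_f=\nabla u_f$. For
centred $f$, the spectral theorem and Lemma~\ref{lem:H1}(b) give
\[
\|\xi_f\|\le\|f\|/2,\qquad\|\xi_f\|_1\le C_0\|f\|,\qquad
\ps{\Pi_vf}{\nabla^\star\xi_f}\ge c_0\|\Pi_vf\|^2,
\]
where $c_0=\Cp/(1+\Cp)$ and $C_0$ depends only on $L$. Also,
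$\ps{\cL f}{u}=-\ps{f}{v\cdot\nabla u}$ for $u\in\rmH^1(\pi)$. Taking
$u=u_{\cL f}$ gives $\|\xi_{\cL f}\|\le\|f-\Pi_vf\|$. Since $\Pi_vV=0$, it
follows that $|\ps{f}{\xi_{\cL f}\cdot V}|\le2\cE(f)/\lambda$.

Put $\mathscr F(f)=\ps{f}{\xi_f\cdot V}$, so that $|\mathscr F(f)|\le\|f\|^2$,
and take $\delta_0=c_0/(4C_0)$. Let $f=P_tf_0$ with $f_0\in\mathrm D(\cL)$
centred. Using \eqref{eq:cross} and
$\|\Pi_vf\|^2\ge\|f\|^2-\cE(f)/\lambda$, we get
\begin{align*}
\frac{\dd}{\dd t}\mathscr F(f)
&\ge c_0\|\Pi_vf\|^2-C_0\big(2\sqrt{R\,\cE(f)}+\delta_0\|f\|\big)\|f\|
-\frac{2\cE(f)}{\lambda}\\
&\ge\frac{c_0}2\|f\|^2-R'\cE(f),
\end{align*}
with $R'=C(R+1/\lambda)$ for some $C\ge1$ depending only on $\Cp$ and $L$. As
$R\ge\lambda$, we have $R'\ge2$. The functional $R'\|f\|^2-\mathscr F(f)$ thus
lies between $\frac12R'\|f\|^2$ and $\frac32R'\|f\|^2$, and its derivative is
at most $-\frac12c_0\|f\|^2$. We conclude by Gr\"onwall's lemma and density.
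\end{proof}

We record the computation for $V=v$. Let $\gamma(F)=FF^\top/|F|$, with
$\gamma(0)=0$, and set
\[
\Gamma=\sum_k\gamma(F_k),\qquad\bM_\xi=\sum_k(F_k\cdot\xi)\,n_kn_k^\top .
\]
We have $(\cB_k-\Id)(\xi\cdot v)=-2z_k\,n_k\cdot\xi$, and the third absolute
moment of a standard Gaussian is less than $2$. Therefore
\begin{align}
\cT(\xi\cdot v)&=v^\top\nabla\xi\,v-\sum_kz_k^2\,F_k\cdot\xi
=-\nabla^\star\xi+q_2(\nabla\xi)-q_2(\bM_\xi),\label{eq:Tv}\\
\cE(\xi\cdot v)&\le\lambda\|\xi\|^2+2\,\E[\xi^\top\Gamma\xi].\label{eq:Ev}
\end{align}
For any matrix $M$, the Cauchy--Schwarz inequality gives
\[
\sum_k|F_k|(n_k\cdot\xi)(n_k^\top Mn_k)
\le(\xi^\top\Gamma\xi)^{1/2}\Tr(M\Gamma M^\top)^{1/2}.
\]
Consequently
\begin{equation}\label{eq:M}
|\bM_\xi|\le|\Gamma|_\op|\xi| .
\end{equation}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:worst}}

\begin{proof}[Proof of (a)]
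The factor $K^2$ in \eqref{eq:adnr} arises when the $K$ terms of $\bM_\xi$ are
controlled by refreshment alone. Instead, let
$\xi_k^\perp=\xi-(n_k\cdot\xi)n_k$. Then
$z_k^2\,F_k\cdot\xi=(v\cdot F_k)(v\cdot\xi)-(v\cdot F_k)(v\cdot\xi_k^\perp)$.
Since $\sum_kF_k=\nabla U$, equation \eqref{eq:Tv} becomes
\[
\cT(\xi\cdot v)=-\nabla^\star\xi+q_2(\nabla\xi-\xi\nabla U^\top)
+\sum_k(v\cdot F_k)(v\cdot\xi_k^\perp).
\]
Let $g_1$ be the sum of the last two terms. The function $v\cdot\xi_k^\perp$ is
invariant under $\cB_k$. Lemma~\ref{lem:dual} and \eqref{eq:Ev} give
\[
\cE(\xi\cdot v)+\|g_1\|_{-1}^2\lesssim\lambda\|\xi\|^2
+\sum_k\E\big[|F_k||\xi|^2\big]
+\frac{\|\nabla\xi\|^2+\||\nabla U|\xi\|^2}{\lambda}.
\]
By \Hyp{as:size} and Lemma~\ref{lem:H1}(a), this is
$\lesssim(\lambda+aKD+D^2/\lambda)\|\xi\|_1^2$. Apply
Proposition~\ref{prop:lower} with $g_2=0$.
\end{proof}

\begin{proof}[Proof of (b)]
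In this proof constants depend only on $\varpi$. By \eqref{eq:basic}, every
decomposition has $\alpha\le8/\lambda$. It remains to find one with
$\alpha\lesssim\lambda/D^2$ and, when $K\ge3$, one with
$\alpha\lesssim1/(KD)$. The slower of the two then proves the claim. For $K=2$
the second is not needed, since $2D\le\lambda+D^2/\lambda$.

Write $x=x_1\be_1+y$ with $y\perp\be_1$. Put $r=d/D$ and $w=v\cdot y/|y|$, and
let
\[
\good=\big\{r/2\le|y|\le2r,\quad|v|^2\ge d/2,\quad v_1^2+w^2\le d/8\big\}.
\]
The variables $d|y|^2/r^2$, $|v|^2$ and $v_1^2+w^2$ are chi-squared with $d-1$,
$d$ and $2$ degrees of freedom. Hence $\mu(\good^c)\lesssim\rme^{-c_1d}$ for a
universal $c_1>0$.

\smallskip\noindent\emph{Step 1: the term $KD$.}
Let $\rho=(1+|\nabla U|^2)^{1/2}$ and $N=\lfloor(K-1)/2\rfloor$. Take the field
$\nabla U$ together with $N$ copies of each of $\pm\rho\,\be_1$. Then
$v_1=\sum_k(v\cdot F_k)c_k$, with $c_k=\pm(2N\rho)^{-1}$ for these copies and
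$c_k=0$ otherwise. Proposition~\ref{prop:upper} and Lemma~\ref{lem:dual}(b)
give
\begin{equation}\label{eq:parallel}
\alpha\Var(x_1)\le4N^{-1}\E[\rho^{-1}].
\end{equation}
On $\good$ we have $\rho\ge d^\varpi|y|\ge D/2$. So
$\E[\rho^{-1}]\lesssim1/D$, and $\alpha\lesssim1/(KD)$.

\smallskip\noindent\emph{Step 2: parabolic mirrors.}
We turn to the bound $\alpha\lesssim\lambda/D^2$. Since $\alpha\le\lambda$, we
may take $d$ large. For $b\in\R$ and $v\ne0$, define
\[
I_b(x,v)=x_1-b-\frac{v_1\,\big(v\cdot(x-b\be_1)\big)}{|v|^2}.
\]
This function is even in $v$ and satisfies $v\cdot\nabla_xI_b=0$. For $y\ne0$,
let $m_b^\pm=(x-b\be_1)/|x-b\be_1|\pm\be_1$. These two vectors are orthogonal.
They span the plane $\operatorname{span}(\be_1,y)$, which contains $\nabla U$.
Moreover
\[
v_1\,\big(v\cdot(x-b\be_1)\big)
=\tfrac14|x-b\be_1|\big((v\cdot m_b^+)^2-(v\cdot m_b^-)^2\big).
\]
Hence $I_b$ is unchanged when $v$ is reflected along $m_b^+$ or along $m_b^-$.

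We use these mirrors locally around each point of
$\mathsf B=8r\mathbb Z\cap[-1,1]$. Choose $\chi\in\Cc(\R^d,[0,1])$ supported in
$\{|x_1|<3r,\ y\ne0\}$ and equal to $1$ on
$\{|x_1|\le2r,\ r/2\le|y|\le2r\}$. Set
\[
F_1(x)=\sum_{b\in\mathsf B}\chi(x-b\be_1)\,
\frac{m_b^+\cdot\nabla U}{|m_b^+|^2}\,m_b^+,\qquad F_2=\nabla U-F_1,
\]
and let the other fields vanish. The summands have disjoint supports. Thus
$F_1$ and $F_2$ are smooth, lie in $\operatorname{span}(\be_1,y)$, and have
norm at most $|\nabla U|$. In particular both reflections preserve $\good$.
Where $\chi(x-b\be_1)=1$, the two fields are multiples of $m_b^+$ and $m_b^-$
respectively.

\smallskip\noindent\emph{Step 3: the test function.}
Let $\phi(t)=\max(-r,\min(t,r))$, and put
\[
h=\sum_{b\in\mathsf B}\phi(I_b),\qquad
h_0(x_1)=\sum_{b\in\mathsf B}\phi(x_1-b).
\]
Both are bounded by $r+1$, and $v\cdot\nabla_xh=0$. The function $h_0$ is odd
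and non-decreasing. We have $h_0(2)\ge1$ if $r\ge1$, and
$h_0(2)=r\operatorname{card}(\mathsf B)\ge1/8$ otherwise. So
$\Var(h_0)\gtrsim1$. On $\good$,
\begin{equation}\label{eq:Ib}
|I_b-(x_1-b)|=\frac{|(x_1-b)v_1^2+|y|v_1w|}{|v|^2}
\le(|x_1-b|+r)\frac{2(v_1^2+w^2)}{d}\le\frac{|x_1-b|+r}{4}.
\end{equation}
If $|x_1-b|\ge2r$, this shows that $\phi(I_b)=\phi(x_1-b)=\pm r$ on $\good$. At
most one $b$ has $|x_1-b|<2r$, and for that $b$ both reflections preserve
$I_b$. Therefore, on $\good$,
\[
\cB_1h=\cB_2h=h,\qquad\cT h=0,\qquad|h-h_0|\le6(v_1^2+w^2)/D .
\]
The contributions of $\good^c$ to $\|h-h_0\|^2$, to $\|\cT h\|^2$ and to the
bounce part of $\cE(h)$ are all
$\lesssim(r+1)^2D^2\mu(\good^c)^{1/2}\lesssim\rme^{-c_1d/4}$, by the
Cauchy--Schwarz inequality. Hence $\|h-\Pi_vh\|\le\|h-h_0\|\lesssim1/D$, and
$\Var(h)\gtrsim1$ for large $d$. As $\cT h$ is odd in $v$,
Proposition~\ref{prop:upper} and Lemma~\ref{lem:dual}(a) give
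\[
\alpha\lesssim\lambda/D^2+(1+1/\lambda)\,\rme^{-c_1d/4}\lesssim\lambda/D^2 .
\]
The last step uses $\lambda\ge\rme^{-\sqrt d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

The slow observable for (a) is the potential energy minus the kinetic energy in
the span of the fields. Its variance is at least of order $d$, while a
refreshment changes it only by $O(\sqrt K)$. The span may vary abruptly, so we
regularize the projection onto it.

\begin{proof}[Proof of (a)]
Let $\bF$ be the $d\times K$ matrix with columns $F_k$. For $\eta\ge1$ set
\[
\bQ=\eta^2(\eta^2\Idd+\bF\bF^\top)^{-1},\qquad\bP=\Idd-\bQ,\qquad
h=U-\tfrac12q_2(\bP).
\]
Then $0\preceq\bP\preceq\Idd$, and $\bP$ has rank at most $K$, so
$|\bP|^2\le K$. The singular value decomposition of $\bF$ shows that
$|\bQ\bF|_\op\le\eta/2$. From
$\partial_i\bP=\eta^{-2}\bQ(\partial_i\bF\,\bF^\top+\bF\,\partial_i\bF^\top)\bQ$
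we get $|\partial_i\bP|\le|\partial_i\bF|/\eta$, and so
\begin{equation}\label{eq:gradP}
\|\nabla\bP\|^2\le\beta d/\eta^2 .
\end{equation}
Since $\Pi_vh=U$, Lemma~\ref{lem:H3}(d) gives $\Var(h)\ge\Var(U)\gtrsim d$.

Put $\tau_k=n_k^\top\bQ n_k$, so that $0\le\tau_k\le|\bQ n_k|\le1$. Reflections
preserve $|v|^2$, and therefore
\[
(\cB_k-\Id)h=-2z_k\,v\cdot\bQ n_k+2z_k^2\tau_k .
\]
We also have
\begin{equation}\label{eq:leak}
\sum_k|F_k||\bQ n_k|^2\le\sum_k|\bQ F_k|\le K\eta/2 .
\end{equation}
It follows that $\cE(h)\lesssim K\lambda+K\eta$.

To compute $\cT h$, write
$(\operatorname{div}\bP)_j=\sum_i\partial_i\bP_{ij}$ and use the identities
\begin{align*}
v\cdot\nabla_xq_2(\bP)&=q_3(\nabla\bP)+2v\cdot\operatorname{div}\bP,\\
z_k^2\,v\cdot\bQ F_k&=q_3(n_k\otimes n_k\otimes\bQ F_k)+v\cdot\bQ F_k
+2(v\cdot F_k)\tau_k .
\end{align*}
With $\Theta=\sum_kn_k\otimes n_k\otimes\bQ F_k$, and since
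$\nabla U-\sum_k\bQ F_k=\bP\nabla U$, they give
\[
\cT h=v\cdot(\bP\nabla U-\operatorname{div}\bP)
-q_3\big(\tfrac12\nabla\bP+\Theta\big)
+\sum_k(v\cdot F_k)(z_k^2-2)\tau_k .
\]
We bound the three terms in turn. The entries of
$\bP\nabla U-\operatorname{div}\bP$ are obtained by applying $\nabla^\star$ to
the columns of $\bP$. By Lemma~\ref{lem:H3}(a), the first term has squared norm
at most $\|\nabla\bP\|^2+LK$. For the second, the matrix
$((n_k\cdot n_l)^2)_{k,l}$ is positive semi-definite with trace at most $K$, so
\[
|\Theta|^2=\sum_{k,l}(n_k\cdot n_l)^2(\bF^\top\bQ^2\bF)_{kl}
\le K|\bQ\bF|_\op^2\le K\eta^2/4 .
\]
Lemma~\ref{lem:dual}(a) applies to these two terms. By Lemma~\ref{lem:dual}(b)
and \eqref{eq:leak}, the third has $\|\cdot\|_{-1}^2\lesssim K\eta$. Since
$1\le\eta\le\lambda+\eta^2/\lambda$, Proposition~\ref{prop:upper} yields
\begin{equation}\label{eq:rank}
\alpha d\lesssim K\lambda+\frac{K\eta^2+\|\nabla\bP\|^2}{\lambda}.
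\end{equation}
Take $\eta^4=\beta d/K$ and use \eqref{eq:gradP}. This gives the third bound in
the minimum. The other two are Proposition~\ref{prop:upper} and
\eqref{eq:basic}, with $\Var(x_1)\ge1/L$.

Finally $\min(1/\lambda,K\lambda/d)\le\sqrt{K/d}$. So
$\alpha\lesssim\sqrt{K/d}+\min(\lambda,\lambda^{-1}\sqrt{\beta K/d})$, which
gives both particular cases.
\end{proof}

\begin{proof}[Proof of (b)]
Assume $\alpha>0$. Let $F_k=\nabla U_k$, $M_k=\|F_k\|$ and
$s_k=\|\nabla F_k\|$. The Poincar\'e inequality, applied to truncations, shows
that $F_k$ and then $U_k$ are square integrable. Proposition~\ref{prop:upper}
with $h=U_k$ and Lemma~\ref{lem:dual}(b) give $\alpha\Var(U_k)\le8M_k$. By
Lemma~\ref{lem:H3}(a),
\[
M_k^4=\ps{U_k-\E U_k}{\nabla^\star F_k}^2\le\Var(U_k)(s_k^2+LM_k^2).
\]
Hence $\alpha M_k^3\lesssim s_k^2+M_k^2$, that is,
$M_k\lesssim\alpha^{-1}+(s_k^2/\alpha)^{1/3}$. Insert this in the second
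inequality of \eqref{eq:basic} and use H\"older's inequality:
\[
\alpha d\lesssim K/\alpha+K^{2/3}(\beta d/\alpha)^{1/3}.
\]
According to which term is larger, $\alpha^2\lesssim K/d$ or
$\alpha^4\lesssim\beta K^2/d^2$.
\end{proof}

The next lemma is used for (c) and for Theorem~\ref{thm:best}.

\begin{lemma}\label{lem:spread}
Let $e$ be a random vector with $|e|\le1$, $\E[ee^\top]\preceq\sigma\,\Idd$ and
$\mathbb P(|e|<1/2)\le\sigma$, the expectation being over $e$. For $p\in\R^d$
and $\theta\ge0$,
\[
\big|\E\,\gamma(p/2\pm\theta e)\big|_\op
\lesssim\sigma\theta+\min(|p|,|p|^2/\theta),
\]
where the minimum is $|p|$ if $\theta=0$.
\end{lemma}

\begin{proof}
Let $F=p/2\pm\theta e$ and note that $|\gamma(F)|_\op=|F|$. If
$\theta\le2|p|$, then $|F|\le3|p|$, which suffices. Suppose $\theta>2|p|$. On
$\{|e|\ge1/2\}$ we have $|F|\ge\theta/4$, so for any unit vector $\zeta$,
\[
\zeta^\top\gamma(F)\zeta\le2|p|^2/\theta+8\theta(\zeta\cdot e)^2 .
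\]
On the complementary event, use $|F|\le2\theta$. Then take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(c)]
Partition the coordinates into sets $J_1,\dots,J_K$ of size at most $2d/K$. Let
$F_k$ be the projection of $\nabla U$ on the coordinates in $J_k$. Then
\Hyp{as:size} and \Hyp{as:smooth} hold as stated. The $n_k$ are orthogonal, so
by Lemma~\ref{lem:H3}(b),
\[
\|\bM_\xi\|^2\le\sum_k\sum_{i\in J_k}\||F_k|\xi_i\|^2
\lesssim\frac dK\|\xi\|_1^2 .
\]
In the same way,
$\E[\xi^\top\Gamma\xi]\le\sum_k\sum_{i\in J_k}\E[|F_k|\xi_i^2]
\lesssim\sqrt{d/K}\,\|\xi\|_1^2$. By \eqref{eq:Tv} and \eqref{eq:Ev},
Proposition~\ref{prop:lower} applies with $R\lesssim\lambda+d/(K\lambda)$.

For $K=1$ this field is already a gradient. For $K\ge2$, let
$N=\lfloor K/2\rfloor$ and use the $2N$ potentials
$U/(2N)\pm\sqrt{d/N}\,x_j$, $1\le j\le N$. They satisfy \Hyp{as:smooth}, and
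they are convex if $U$ is. Here
$\Gamma=\sum_\pm\E\,\gamma(\nabla U/2\pm\sqrt{dN}e)$, with $e$ uniform on
$\{\be_1,\dots,\be_N\}$. Lemma~\ref{lem:spread} with $\sigma=1/N$ gives
\[
|\Gamma|_\op\lesssim\sqrt{d/K}+|\nabla U|\,\mathbf 1_{\{|\nabla U|>4\sqrt{Ld}\}}.
\]
By Lemma~\ref{lem:H3}(c) and \eqref{eq:M}, $\|\bM_\xi\|^2$ and
$\E[\xi^\top\Gamma\xi]$ obey the same bounds as before.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:each}}

For BPS take $\eta=1$ in \eqref{eq:rank}. Then
$\bP=\nabla U\nabla U^\top/(1+|\nabla U|^2)$, and
\[
|\nabla\bP|^2\le16|\nabla^2U|^2/(1+|\nabla U|^2).
\]
Lemma~\ref{lem:H3}(d) gives $\|\nabla\bP\|^2\lesssim1$. Hence
$\alpha\lesssim\lambda/d$ for $\lambda\ge1$. Every decomposition has
$\alpha\lesssim1/\lambda$ by \eqref{eq:basic}. For $K\ge3$, the fields used in
\eqref{eq:parallel} make sense for any $U$, and Lemma~\ref{lem:H3}(d) shows
that they give $\alpha\lesssim1/(K\sqrt d)$. For $K\le2$ we have
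$K\sqrt d\le\lambda+d/\lambda$. The matching bounds are given by
Theorem~\ref{thm:worst}(a).\qed

\subsection{Proof of Theorem~\ref{thm:best}}

\begin{proof}[Proof of (a)]
The function $W$ oscillates on a small scale $\varepsilon$, which is chosen
last. Constants in $O(\varepsilon)$ may depend on everything except
$\varepsilon$, $x$, $v$ and $\xi$.

\smallskip\noindent\emph{Step 1: the fields and their averages.}
Let $\chi\in\Cc(\R^d,[0,1])$ equal $1$ on $\{|p|\le4\sqrt{Ld}\}$. Put
$\theta(p)=N(1+|p|^2)^{1/2}\chi(p)$ and
\[
W(x)=\frac{\varepsilon\,\theta(\nabla U(x))}{\sqrt d}
\sum_{i=1}^d\cos(x_i/\varepsilon).
\]
For $y$ in the torus $(\R/2\pi\mathbb Z)^d$, let
$e(y)=-d^{-1/2}(\sin y_i)_{i\le d}$ and $F^0_\pm(p,y)=p/2\pm\theta(p)e(y)$.
Because $\nabla^2U$ is bounded, the two fields of the theorem satisfy
\[
F_\pm(x)=F_\pm^0(\nabla U(x),x/\varepsilon)+O(\varepsilon).
\]
The stated bounds on $W$ and $\nabla W$ hold for small $\varepsilon$.

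For $F\ne0$ let $\psi(F,v)=((v\cdot F)^2/|F|^2-1)F$, and let $\psi(0,v)=0$.
Then $q_2(\bM_\xi)=\xi\cdot\sum_\pm\psi(F_\pm,v)$. The maps $F\mapsto\gamma(F)$
and $F\mapsto\psi(F,\cdot)\in\rmL^2(\nu)^d$ are positively homogeneous of
degree one and smooth away from $0$, so they are Lipschitz. Define
\[
\Gamma^0(p,y)=\sum_\pm\gamma(F^0_\pm),\qquad
\Psi(p,y,v)=\sum_\pm\psi(F_\pm^0,v),
\]
and let $\overline\Gamma(p)$ and $\overline\Psi(p,v)$ be their averages over
$y$.

For uniform $y$, the matrix $ee^\top$ has mean $\Idd/(2d)$, and $|e|^2$ has
mean $1/2$ and variance $1/(8d)$. By Chebyshev's inequality,
Lemma~\ref{lem:spread} applies with $\sigma=2/d$. Since $N\le\sqrt d$, it gives
\[
|\overline\Gamma(p)|_\op\lesssim\kappa+|p|\,\mathbf 1_{\{|p|>4\sqrt{Ld}\}},
\qquad\text{where }\kappa=\sqrt d/N\ge1 .
\]
The proof of \eqref{eq:M} is unchanged if the sum includes an average over $y$.
Evaluating at $p=\nabla U$ and using Lemma~\ref{lem:H3}(c), we obtain
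\begin{equation}\label{eq:avg}
\E[\xi^\top\overline\Gamma\xi]\lesssim\kappa\|\xi\|_1^2,\qquad
\|\xi\cdot\overline\Psi\|\lesssim\kappa\|\xi\|_1 .
\end{equation}

\smallskip\noindent\emph{Step 2: a corrector.}
For $j\in\mathbb Z^d\setminus\{0\}$, the functions $(j\cdot v)b(v)$ with
$b\in\Cc$ and $\int b\,\dd\nu=0$ are dense in $\rmL^2(\nu)$. Indeed, a function
orthogonal to all of them is a multiple of $1/(j\cdot v)$, and is square
integrable only if it vanishes.

The map $(p,y)\mapsto\Psi-\overline\Psi\in\rmL^2(\nu)^d$ is continuous, has
compact support in $p$, and has mean zero in $y$. By Fej\'er's theorem and a
partition of unity in $p$, it is a uniform limit of finite sums of terms
$c(p)\rme^{\mathrm ij\cdot y}\tilde b(v)$, with $c\in\Cc$, $j\neq0$ and
$\tilde b$ square integrable. Approximate each $\tilde b$ by
$\mathrm i(j\cdot v)b(v)$ as above and take real parts. This produces a smooth
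$\R^d$-valued function $Y(p,y,v)$, compactly supported in $(p,v)$, with
\[
\Pi_vY=0,\qquad
\sup_{p,y}\big\|(v\cdot\nabla_y)Y-(\Psi-\overline\Psi)\big\|_{\rmL^2(\nu)}
\le\delta_0/2 .
\]
The function $Y$ does not depend on $\varepsilon$. Set
$V(x,v)=v+\varepsilon Y(\nabla U(x),x/\varepsilon,v)$. For small $\varepsilon$
it satisfies the conditions on $V$ in Proposition~\ref{prop:lower}.

\smallskip\noindent\emph{Step 3: verification.}
The fields $F_\pm$ are bounded wherever $\nabla U$ is, and reflections preserve
$|v|$. Hence, pointwise,
\[
\cT(\varepsilon\,\xi\cdot Y)=\xi\cdot(v\cdot\nabla_y)Y
+O(\varepsilon)(|\xi|+|\nabla\xi|).
\]
Together with \eqref{eq:Tv}, this gives
$\cT(\xi\cdot V)=-\nabla^\star\xi+g_1+g_2$, where
\[
g_1=q_2(\nabla\xi)-\xi\cdot\overline\Psi,\qquad
\|g_2\|\le\big(\delta_0/2+O(\varepsilon)\big)\|\xi\|_1 .
\]
Since $\Pi_vg_1=0$, \eqref{eq:avg} gives
$\|g_1\|_{-1}^2\lesssim(\kappa^2/\lambda)\|\xi\|_1^2$.

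It remains to bound
$\cE(\xi\cdot V)\le2\cE(\xi\cdot v)+O(\varepsilon^2)\|\xi\|^2$. As in Step~2,
$\Gamma^0-\overline\Gamma$ is within uniform distance $1$ of a finite sum of
terms $C_j(p)\rme^{\mathrm ij\cdot y}$, with $j\ne0$ and matrix-valued
$C_j\in\Cc$. One integration by parts in the direction $j$ shows that
\[
\E\big[\xi^\top C_j(\nabla U)\xi\;\rme^{\mathrm ij\cdot x/\varepsilon}\big]
=O(\varepsilon)\|\xi\|_1^2 .
\]
By \eqref{eq:avg} and \eqref{eq:Ev}, we get
$\cE(\xi\cdot V)\lesssim(\lambda+\kappa)\|\xi\|_1^2$ for small $\varepsilon$.
Proposition~\ref{prop:lower} now applies with
$R\lesssim\lambda+\kappa^2/\lambda$. The last assertion of (a) is the case
$N=\lfloor\sqrt d\rfloor$.
\end{proof}

\begin{proof}[Proof of (b)]
By \eqref{eq:basic}, Lemma~\ref{lem:H3}(d) and \Hyp{as:size}, we have
$\alpha\lesssim K/\sqrt d$. Also $\alpha\lesssim\min(\lambda,1/\lambda)\le1$.

Conversely, apply (a) with $N=\min(\lfloor K/2\rfloor,\lfloor\sqrt d\rfloor)$,
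$\lambda=\sqrt d/N$ and $\delta=1$. Replace each of the two fields $F_\pm$ by
$N$ copies of $F_\pm/N$. The generator is unchanged, \Hyp{as:size} holds with
$a=2$, and $\alpha\gtrsim N/\sqrt d$.
\end{proof}

\section{Discussion and link to earlier work}\label{sec:discussion}

The closest results are those of \cite{ADNR} and \cite{LW}. The second paper
obtains explicit dependence on $\Cp$ and $L$, which we have not tracked, for
three particular samplers. For BPS it already gives
$\alpha^{-1}\lesssim\lambda+d/\lambda$, under additional technical conditions.
To our knowledge, the dependence on $K$ in \eqref{eq:adnr} had been neither
improved nor shown to be necessary.

Known obstructions to fast convergence are of a different kind. The bound of
Eberle and L\"orler for second-order lifts \cite{EL1} involves $\Cp$ and the
prefactor $A$, but not $d$ or $K$. Their later work \cite{EL2} uses test
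functions to bound non-asymptotic relaxation times. Lu and Luo \cite{LL} give
Gaussian examples that are sharp in the initial divergence and, for Zig-Zag and
up to a logarithm, in the Hessian bound. Chevallier \cite{Che} shows, for
product targets and under structural assumptions, that order $\sqrt d$ events
are needed per effectively independent sample. Bierkens, Kamatani and Roberts
\cite{BKR} derive scaling limits of BPS for the standard Gaussian target. These
exhibit the slow motion of $U$ and agree with Corollary~\ref{cor:each}.

Several ideas in the proofs come from elsewhere. Dual norms such as
$\|\cdot\|_{-1}$, and variational bounds built on them, are standard in
fluctuation theory \cite{KLO}. Self-adjointness up to velocity reversal is
exploited in \cite{AL} and, with Schur complements, in \cite{BFLS}.
Proposition~\ref{prop:upper} is an argument of that type. The quantity
$|v|^2I_b$ is a component of the classical Runge--Lenz vector of free motion,
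known from billiards in confocal parabolas. That a conserved quantity can
defeat BPS without refreshment was observed for isotropic Gaussians in
\cite{BVD}. The oscillation in Theorem~\ref{thm:best} imitates a noisy
gradient, which does not bias BPS \cite{PGCP}. It is also related to the
velocity jump processes of \cite{MRZ}, which interpolate between BPS and
Hamiltonian dynamics. The corrector $Y$ follows the perturbed test function
method of homogenization \cite{Evans}.

Our rates are per unit of time and do not measure computational cost. Under
\Hyp{as:well}, the second inequality in \eqref{eq:basic} shows that every
stationary process \eqref{eq:gen} makes on average at least of order $d$
bounces in time $1/\alpha$. The two-field process of Theorem~\ref{thm:best}
therefore saves no bounces, in order of magnitude, over a well-tuned BPS. We
have also not quantified its scale $\varepsilon$. Its role is to show that $K$
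alone does not force the rate to deteriorate with $d$.

Two cases remain open. For non-gradient fields and $\lambda<1$,
Theorem~\ref{thm:smooth} gives only the exponent $1/4$ uniformly in $\lambda$.
This suffices to identify $K\asymp d$ as the threshold for a dimension-free
rate, but we do not know whether $1/2$ holds there too. Second, suppose that
the factors $U_k$ are not convex but each has a Hessian bounded by $L$. Then
$\beta\lesssim K$, and Theorem~\ref{thm:smooth}(b) shows that a dimension-free
rate needs $K\gtrsim d^{2/3}$. We have not located the threshold between
$d^{2/3}$ and $d$.

\appendix

\section{A core for the generator}

\begin{lemma}\label{lem:core}
The process \eqref{eq:gen} preserves $\mu$ and defines a strongly continuous
contraction semigroup on $\rmL^2(\mu)$. The space $\core$ is a core for its
generator.
\end{lemma}

\begin{proof}
Refreshment is a bounded perturbation that preserves $\mu$, so we may take
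$\lambda=0$. The speed is then constant and the rates are locally bounded, so
there is no explosion. If $f$ is supported in $\{|x|\le r,|v|\le r\}$, then
$P_tf$ is supported in $\{|x|\le r(1+t),|v|\le r\}$.

The jump operator $\sum_k(v\cdot F_k)_+(\cB_k-\Id)$ acts boundedly on the
Lipschitz functions supported in such a set. This follows from the inequality
$|F|\,\big|F/|F|-F'/|F'|\big|\le2|F-F'|$. The Dyson expansion around free
transport then shows that $P_t\core\subset\core$, and that
$(P_tf-f)/t\to\cL f$ in $\rmL^2(\mu)$ for $f\in\core$. Since $\E[\cL f]=0$ on
$\core$, the measure $\mu$ is invariant. This gives contractivity and, by
density, strong continuity. A dense subspace of the domain that is invariant
under the semigroup is a core \cite[Proposition~II.1.7]{EN}.
\end{proof}

\section{Elliptic and moment estimates}

We use two standard facts \cite[Chapter~3]{BGL}: for smooth $U$, the space
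$\Cc$ is dense in $\rmH^1(\pi)$, and it is a core for $\nabla^\star\nabla$. For
a set $J$ of coordinates, let $\nabla_J$ and $\Delta_J$ be the partial gradient
and Laplacian. For $\varphi$ and $\xi$ in $\Cc$, integration by parts gives
\begin{align}
\||\nabla_JU|\varphi\|^2&=\E[\varphi^2\Delta_JU]
+2\,\E[\varphi\,\nabla_JU\cdot\nabla_J\varphi],\label{eq:hardy}\\
\|\nabla^\star\xi\|^2&=\E\Big[\sum_{i,j}\partial_i\xi_j\,\partial_j\xi_i
+\xi^\top\nabla^2U\,\xi\Big].\label{eq:bochner}
\end{align}
The first lemma is a version of estimates in \cite{DMS,ADNR}.

\begin{lemma}\label{lem:H1}
Assume \Hyp{as:U}.
\begin{enumerate}
\item $\||\nabla U|\varphi\|^2\le4Ld^{1+\varpi}\|\varphi\|^2
+16\|\nabla\varphi\|^2$ for $\varphi\in\rmH^1(\pi)$.
\item $\|\nabla^2u\|^2\le\|\nabla^\star\nabla u\|^2+L\|\nabla u\|^2$ for
$u\in\mathrm D(\nabla^\star\nabla)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take all coordinates in \eqref{eq:hardy}, use the bound on $\Delta U$,
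and bound the last term by
$\frac14\||\nabla U|\varphi\|^2+4\|\nabla\varphi\|^2$. For (b), take
$\xi=\nabla u$ in \eqref{eq:bochner}. Both extend by density.
\end{proof}

\begin{lemma}\label{lem:H3}
Assume \Hyp{as:well}, and let $\varphi$ and $\xi$ be in $\rmH^1(\pi)$.
\begin{enumerate}
\item $\|\nabla^\star\xi\|^2\le\|\nabla\xi\|^2+L\|\xi\|^2$.
\item $\||\nabla_JU|\varphi\|^2\le2L\operatorname{card}(J)\|\varphi\|^2
+4\|\nabla\varphi\|^2$.
\item $\|\mathbf 1_{\{|\nabla U|>4\sqrt{Ld}\}}|\nabla U|\varphi\|
\lesssim\|\varphi\|_1$.
\item $\Var(x_1)\ge1/L$, \ $\Cp d\le\|\nabla U\|^2\le Ld$, \
$\Var(U)\gtrsim d$, \ and \ $\E[(1+|\nabla U|^2)^{-1}]\lesssim1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:bochner}, and (b) from \eqref{eq:hardy} and
Young's inequality.

For (c), let $\chi=\min\{1,(|\nabla U|/(2\sqrt{Ld})-1)_+\}$, whose Lipschitz
constant is $\lesssim1$. Apply (b) to $\chi\varphi$ with all coordinates. On
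the support of $\chi$ we have $2Ld\le|\nabla U|^2/2$. Hence
$\||\nabla U|\chi\varphi\|^2\le8\|\nabla(\chi\varphi)\|^2
\lesssim\|\varphi\|_1^2$.

For (d), integration by parts gives $\|\partial_iU\|^2=\E\,\partial_i^2U\le L$
and $\operatorname{Cov}(x_i,\partial_iU)=1$. As $\Var(x_i)\le1/\Cp$, the first
two claims follow from the Cauchy--Schwarz inequality. By (a),
\[
(\Cp d)^2\le\ps{U-\E U}{\nabla^\star\nabla U}^2\le2L^2d\,\Var(U).
\]
Finally, $|\nabla U|$ is $L$-Lipschitz, so its variance is at most $L^2/\Cp$
and $(\E|\nabla U|)^2\ge\Cp d-L^2/\Cp$. Chebyshev's inequality gives
$\pi(|\nabla U|^2\le\Cp d/4)\lesssim1/d$, which implies the last claim.
\end{proof}

\end{document}
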